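# ICA WITH A PURELY RANDOM SCORE FUNCTION: GLOBAL CONVERGENCE FOR ALL NON-GAUSSIAN SOURCES WITH 2+α MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poor estimate of the score function can remove false solutions of Independent Component Analysis (ICA). We show that an estimate which ignores the data removes all of them. At each step of the one-unit FastICA iteration, the score is replaced by a new sample of a fixed low-pass Gaussian process. With exact expectations, the iteration converges to a source, almost surely and from almost every start. This holds for any number of independent sources with finite moments of a given order 2+α, provided that one of them is non-Gaussian. For non-Gaussian sources, we also bound the numbers of steps and samples used by a slightly perturbed iteration. If the bandwidth of the process is too large, false attractors can reappear.

## 1. INTRODUCTION

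In Blind Source Separation one observes $x=\mathbf As$, where $\mathbf A$ is an unknown invertible matrix and $s=(s_1,\dots,s_n)^T$ has independent entries. After whitening, only an orthogonal matrix remains unknown, and the Mutual Information (MI) of the outputs is the sum of their entropies, up to a constant [2]. Its gradient involves the score functions of the outputs. With the exact scores, a descent can stop at a local minimum where the sources are still mixed [3].

Babaie-Zadeh, Bahmani and Jutten [1] proposed a remedy: estimate the score badly on purpose. They proved that a least-squares fit by $y$ and $y^3$ leaves no false attractor for two identically distributed, non-binary sources. Their argument needs a nonzero kurtosis and a finite sixth moment. Their proposal raises a general question: *is there one poor estimator that works for any number of sources, whatever the shapes of their distributions?*

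The known convergence theorems for iterations of this kind restrict these shapes. Kurtosis-based extraction has no false attractor, but it misses sources of zero kurtosis [4, 5]. Belkin, Rademacher and Voss [7] prove global convergence for additive contrasts under a convexity assumption, which includes each single cumulant. The global result of [8] for the log-characteristic function assumes a sign condition on a third derivative. The usual non-polynomial nonlinearities of FastICA have false attractors [9]. For the natural gradient algorithm, no fixed nonlinearity with a convergent Taylor series is universal [10].

We answer the question by using noise as the estimate. Fix $0<\alpha\le1$ and assume finite moments of order $2+\alpha$. We define a random function $g$ whose law depends only on $\alpha$, and redraw it at each step. The results are as follows.

* With exact expectations and at least one non-Gaussian source, the iteration converges superlinearly to a source, almost surely and from almost every start (Theorem 1).
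* If all sources are non-Gaussian, a slightly perturbed iteration, using fresh samples at each step, finds all of them with high probability (Theorem 2). When the sources come from a fixed finite family of laws, accuracy $\varepsilon$ takes $O(\log(n/\varepsilon))$ steps per source and polynomially many samples.
* Randomness alone is not enough. If $g$ has a large bandwidth, two identically distributed sources can produce a false attractor (Theorem 3).

Spectral methods based on the log-characteristic function also treat wide classes of sources [11, 12]. Polynomial sample bounds are known for such methods under cumulant conditions, even with heavy tails [12, 13]. The new point here is that the ordinary score-based iteration needs no condition of shape or cumulant. Two ideas are taken from [7]: superlinear growth of the coordinate maps as the cause of instability, and the elimination of coordinates one at a time with small random jumps. In our setting the growth is proved for the standard deviations of the coordinates, and need not be assumed.

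## 2. PRELIMINARY ISSUES

The sources are real, independent and centered, with unit variances and $E|s_j|^{2+\alpha}\le M$. They need not have densities. We write $E$ for averages over the sources, and $\mathbb E,\mathbb P$ for the randomness of the algorithm. The algorithms below commute with orthogonal changes of coordinates, so we may take the whitened observation to be $s$.

### 2.1 The gradient step

Let $y=w^Ts$ with $\|w\|=1$. When $y$ has a regular density with score $\psi$, the gradient of its entropy on the sphere is $E\{(s-yw)\psi(y)\}$. Replacing $\psi$ by a function $g$ gives the one-output form of the algorithm of [1]:

$$w\leftarrow w-\mu E\{(s-yw)g(y)\}.$$

Take the Newton step size $\mu=1/E\{g'(y)-yg(y)\}$ and normalize. Up to sign, the result is the FastICA step [6]:

$$w\leftarrow \frac{X(w)}{\|X(w)\|},\qquad X(w)\triangleq E\{s\,g(w^Ts)\}-E\{g'(w^Ts)\}\,w. \tag{1}$$

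A source is extracted when $w=\pm e_j$. Note that $X\equiv0$ if $g$ is affine.

### 2.2 A random score function

Let $B_1,B_2$ be independent Brownian motions, and set

$$g(y)=\int_0^b u^{-(3+\alpha)/2}\big[(\cos uy-1)\,dB_1(u)+(\sin uy-uy)\,dB_2(u)\big],\qquad b=\frac{\sqrt\alpha}{2}. \tag{2}$$

Then $g''$ is a smooth stationary Gaussian process. For $\alpha=1$, it is white noise passed through an ideal low-pass filter.

From now on, *algorithm (1) uses an independent copy $g_t$ of $g$ at each step $t$*. Its iterates are denoted by $w(t)$.

**Lemma 1** *The variable $G\triangleq\sup_y(1+|y|)^{-3\alpha/4}(|g'|+|g''|+|g'''|)(y)$ has finite moments of all orders. On the closed unit ball, $X$ is $C^1$ and*

$$\|X\|+\|DX\|\le CG,\qquad \|DX(w)-DX(\tilde w)\|\le CG\|w-\tilde w\|^{\alpha/4},$$

*where $C$ depends on $n$ and $M$. The same holds for any other finite bandwidth $b$.*

*Proof:* The variance of $g'(y)$ is $O(|y|^\alpha)$, and the higher derivatives are stationary. Sobolev's inequality on each interval $[k,k+1]$ gives $\mathbb EG^q\le C_q\sum_{k\in\mathbb Z}(1+|k|)^{-q\alpha/4}$, which is finite for large $q$. Next,

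$$DX=E\{ss^Tg'(y)\}-E\{g'(y)\}I-wE\{g''(y)s^T\}.$$

For $f=g'$ or $f=g''$, the difference $|f(w^Ts)-f(\tilde w^Ts)|$ is at most

$$G(1+\|s\|)^{3\alpha/4}\min(2,\|s\|\|w-\tilde w\|)\le 2G(1+\|s\|)^{\alpha}\|w-\tilde w\|^{\alpha/4}.$$

The bounds follow by averaging over $s$. □

### 2.3 The law of one step

Let $\phi_j$ be the characteristic function of $s_j$, and define

$$h_j(v)\triangleq\phi_j'(v)/\phi_j(v)+v.$$

For $|v|\le1/2$ we have $|\phi_j-1|\le v^2/2$, $|\phi_j|\ge7/8$, $|\phi_j'|\le|v|$ and $|\phi_j''+1|\le2M|v|^\alpha$. Since $M\ge1$, these give

$$|h_j'(v)|\le4M|v|^\alpha,\qquad |h_j(v)|\le4M|v|^{1+\alpha}. \tag{3}$$

If the function $e^{iuy}$ is used in place of $g$, independence gives

$$X_j(w)=-i\,h_j(uw_j)\prod_k\phi_k(uw_k). \tag{4}$$

By the stochastic Fubini theorem, the actual $X_j(w)$ is the Wiener integral of the real and imaginary parts of (4), with the weight in (2). The same holds for its first derivatives. Thus $X(w)$ is a centered Gaussian vector, whose entries have variances

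$$\sigma_j(w)^2=\int_0^b\prod_k|\phi_k(uw_k)|^2\,|h_j(uw_j)|^2\,u^{-3-\alpha}\,du. \tag{5}$$

The vector $\sigma(w)=(\sigma_j(w))_j$ is continuous in $w$ and does not depend on the signs of the $w_k$. By (3),

$$\sigma_j(w)\le\Lambda|w_j|^{1+\alpha},\qquad \Lambda\triangleq4M/\sqrt\alpha. \tag{6}$$

A Gaussian source has $h_j\equiv0$, hence $X_j\equiv0$. The next lemma shows that every other source is visible at low frequencies.

**Lemma 2** *If $s_j$ is non-Gaussian, there are $c>0$ and an integer $d\ge1$ such that $|h_j'(v)|\ge cv^{2d}$ and $|h_j(v)|\ge c|v|^{2d+1}$ for small $v$. In particular, $\sigma_j(w)>0$ whenever $w_j\ne0$.*

*Proof:* Let $\tilde s$ have the characteristic function $\chi(v)=|\phi_j(v/\sqrt2)|^2$. It is symmetric, has unit variance, and is non-Gaussian by Cramér's decomposition theorem. The law of a standard Gaussian $\xi$ is determined by its moments. So there is a least $d\ge1$ with $E\tilde s^{2d+2}\neq E\xi^{2d+2}$, where the left side may be infinite.

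Put $\Delta=\chi-e^{-v^2/2}$. Then $\Delta=o(v^{2d})$ and $\Delta'=o(v^{2d-1})$. Also,

$$\Delta''(v)=E\{\xi^2R(v\xi)\}-E\{\tilde s^2R(v\tilde s)\},$$

where $R$ is the remainder of the Taylor expansion of the cosine through order $2d-2$. We have $0\le(-1)^dR(x)\le x^{2d}/(2d)!$. By dominated convergence, or by Fatou's lemma if the moment is infinite, $\Delta''(v)/v^{2d}$ has a nonzero limit, possibly infinite. Finally,

$$\operatorname{Re}h_j'(v/\sqrt2)=\big[\log(1+e^{v^2/2}\Delta)\big]''=(1+o(1))\Delta''+o(v^{2d}).$$

Near zero, $\operatorname{Re}h_j'$ therefore has a constant sign and a modulus of at least $cv^{2d}$. Integration gives the bound on $h_j$. □

## 3. THE MAIN IDEA

One might think that a random score helps by shaking the algorithm out of its traps. The situation studied in [1] shows that more is needed.

**Example.** Take two sources with the same symmetric law, and let $p=(w_1-w_2)/(w_1+w_2)$. Here $X(-w)=-X(w)$, so a step acts on $p$ by $p\leftarrow(X_1-X_2)/(X_1+X_2)$. The equal mixture $p=0$ is a fixed point for *every* $g$.

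By (4), the derivative of the step at $p=0$ is a ratio $U/V$ of centered Gaussian variables, where $U=d(X_1-X_2)/dp$ and $V=X_1+X_2$. For a centered Gaussian variable, the mean of the log-modulus is the logarithm of the standard deviation plus a universal constant. Hence, whatever the correlation of $U$ and $V$,

$$\mathbb E\log\Big|\frac UV\Big|=\frac12\log\frac{\int_0^{b/\sqrt2}\phi^4\,(vh')^2\,v^{-3-\alpha}\,dv}{\int_0^{b/\sqrt2}\phi^4\,h^2\,v^{-3-\alpha}\,dv}. \tag{7}$$

The sign of this exponent decides whether the mixture repels or attracts.

Without the factor $\phi^4$, Hardy's inequality would make the ratio of the integrals at least $(1+\alpha/2)^2$, however $h$ oscillates. At a small bandwidth, $\phi^4$ is nearly constant for every source of unit variance. Thus redrawing $g$ replaces signed quantities by quadratic means, and a coarse $g$ makes these means obey an inequality valid for all sources.

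To obtain a global result, we first show that the deterministic map $w\mapsto\sigma(w)$ expands a suitable distance. We then transfer this expansion to the random step, with no loss on average.

## 4. THE MAIN THEOREM

**Theorem 1** *Let the sources be as in Section 2, with at least one of them non-Gaussian. For almost every unit vector $w(0)$, the following holds with probability one. Algorithm (1) is well defined at every step, and there are a non-Gaussian source $s_j$ and a number $c>0$, both random, such that*

$$\min_\pm\|w(t)\pm e_j\|\le\exp\big(-c(1+\alpha)^t\big)\quad\text{for all large }t.$$

We need a definition and three lemmas. Until the proof of the theorem, all sources are assumed non-Gaussian. Put

$$\beta=1+\alpha/5,\qquad\gamma=1+\alpha/10.$$

By Lemma 2 and compactness, we can fix $\nu>0$ such that $\max_j\sigma_j(w)\ge\nu$ on the unit sphere. Set

$$K\triangleq\Lambda/\nu\ge1,\qquad K_1\triangleq3K^{2+2/\alpha}.$$

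For each set $J$ of at least two indices, there is a unit vector $z$, positive on $J$ and zero elsewhere, with $\sigma(z)=\|\sigma(z)\|z$. To see this, consider the simplex with coordinates $(z_j^2)_{j\in J}$. The functions $\sigma_j(z)/z_j$ extend continuously to it by (6), and vanish exactly where $z_j=0$. So every face is covered by the closed sets on which one of its own indices gives the largest of these functions. By the Knaster–Kuratowski–Mazurkiewicz lemma, all these sets have a common point, which is the required $z$.

By (6), $z_j\le Kz_j^{1+\alpha}$, and hence

$$z_j\ge K^{-1/\alpha},\qquad\sigma_j(z)\ge\Lambda K^{-1-1/\alpha}\qquad(j\in J). \tag{8}$$

We call $J=\{i,j\}$ a *twin pair* if $s_i$ and $s_j$ have the same law. In that case we take $z=(e_i+e_j)/\sqrt2$.

**Definition 1** *For each $J$, fix such a vector $z=z^J$. For $w$ with no zero entry in $J$, let*

$$D_J(w)=\max_{i,j\in J}\log\frac{|w_i|z_j}{|w_j|z_i},\qquad m_J(w)=\sum_{k\notin J}w_k^2.$$

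Thus $D_J$ is Hilbert's projective distance from $(|w_j|)_{j\in J}$ to $z$. It is unchanged by normalization.

**Lemma 3** *Let $w,\tilde w$ be nonnegative unit vectors. If $w\le\lambda\tilde w$ entrywise and $w_i=\lambda\tilde w_i>0$, then $\sigma_i(w)\ge\lambda^\beta\sigma_i(\tilde w)$.*

*Proof:* Necessarily $\lambda\ge1$. Replace $u$ by $u/\lambda$ in (5), and discard the part of the integral beyond $b$:

$$\sigma_i(w)^2\ge\lambda^{2+\alpha}\int_0^b\prod_k|\phi_k(uw_k/\lambda)|^2\,|h_i(u\tilde w_i)|^2u^{-3-\alpha}du.$$

Since $|(\log|\phi_k|^2)'(v)|\le\frac{16}7|v|$ and $w_k/\lambda\le\tilde w_k$,

$$\log\prod_k\frac{|\phi_k(u\tilde w_k)|^2}{|\phi_k(uw_k/\lambda)|^2}\le\frac87u^2\sum_k\Big(\tilde w_k^2-\frac{w_k^2}{\lambda^2}\Big)\le\frac87b^2(1-\lambda^{-2})\le\frac{4\alpha}7\log\lambda.$$

Hence $\sigma_i(w)^2\ge\lambda^{2+3\alpha/7}\sigma_i(\tilde w)^2$, and $2+3\alpha/7\ge2\beta$. □

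**Lemma 4** *Let $w$ be a unit vector with no zero entry in $J$.*

*a) If $K_1m_J(w)\le1/2$, then $D_J(\sigma(w))\ge\beta D_J(w)-K_1m_J(w)$.*

*b) If $J$ is a twin pair, then $D_J(\sigma(w))\ge\beta D_J(w)$, whatever $m_J(w)$ is.*

*Proof:* We may assume $w\ge0$.

a) Put $m=m_J(w)$ and $c=\sqrt{1-m}$. Let $\bar w$ equal $w/c$ on $J$ and zero elsewhere. Let $i$ maximize and $j$ minimize $\bar w_k/z_k$ over $J$. Lemma 3, applied to $(\bar w,z)$ and to $(z,\bar w)$, gives

$$\sigma_i(\bar w)\ge(\bar w_i/z_i)^\beta\sigma_i(z)\ge\sigma_i(z),\qquad\sigma_j(\bar w)\le(\bar w_j/z_j)^\beta\sigma_j(z). \tag{9}$$

For $k\in J$, replace $u$ by $u/c$ in the integral for $\sigma_k(w)^2$. We obtain the integral for $\sigma_k(\bar w)^2$, cut off at $cb$, with the extra factor

$$c^{2+\alpha}\prod_{l\notin J}|\phi_l(uw_l/c)|^2\in[1-2m,\,1].$$

By (3), the part that is cut off is at most $\Lambda^2(1-c^\alpha)\le\Lambda^2m$. Therefore

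$$\sigma_k(\bar w)^2-3\Lambda^2m\le\sigma_k(w)^2\le\sigma_k(\bar w)^2.$$

With (8) and (9), the left inequality gives $\sigma_i(w)^2\ge(1-K_1m)\sigma_i(\bar w)^2$. Use the right inequality for $j$. Since $\sigma(z)$ is proportional to $z$, (9) yields

$$D_J(\sigma(w))\ge\beta D_J(w)+\tfrac12\log(1-K_1m)\ge\beta D_J(w)-K_1m.$$

b) Say $w_i\ge w_j$, and let $\tilde w$ be $w$ with these two entries exchanged. Then $\sigma_i(\tilde w)=\sigma_j(w)$. Apply Lemma 3 with $\lambda=w_i/w_j$. □

The next lemma passes from $\sigma$ to the random step. It allows an additive perturbation, which is used only in Section 5.

**Lemma 5** *Let $Y=X(w)+\eta Z$, where $\eta\ge0$ and $Z$ is an independent standard Gaussian vector. Suppose that $\tilde\sigma_k\triangleq(\sigma_k(w)^2+\eta^2)^{1/2}$ is positive on $J$. Choose distinct $i,j\in J$ that respectively maximize and minimize $\sigma_k(w)/z_k$. Then*

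$$\sinh D_J(Y)\ge Se^{\zeta},\qquad S\ge\max\Big\{\sinh\Big|\log\frac{\tilde\sigma_iz_j}{\tilde\sigma_jz_i}\Big|,\ \frac{\eta}{2\tilde\sigma_j}\Big\},$$

*where $S$ is not random, $\mathbb E\zeta=0$, and $\mathbb Ee^{|\zeta|/8}$ is bounded by an absolute constant.*

*Proof:* Put $U=Y_i/z_i$ and $V=Y_j/z_j$, and write $\|\cdot\|_2$ for the standard deviation. We have

$$\sinh D_J(Y)\ge\sinh\big|\log|U/V|\big|=\frac{|U+V|\,|U-V|}{2|U|\,|V|}.$$

All four factors are moduli of centered Gaussian variables. Define

$$S=\frac{\|U+V\|_2\|U-V\|_2}{2\|U\|_2\|V\|_2}.$$

If $S=0$, take $\zeta=0$. Otherwise the random fraction equals $Se^\zeta$, where $\zeta=\log|\xi_1\xi_2/(\xi_3\xi_4)|$ and the $\xi_k$ are standard Gaussian, possibly dependent. So $\mathbb E\zeta=0$. Hölder's inequality gives $\mathbb Ee^{|\zeta|/8}\le\mathbb E\max(|\xi_1|,|\xi_1|^{-1})^{1/2}<\infty$.

By the Cauchy–Schwarz inequality, the numerator of $S$ is at least $\big|\|U\|_2^2-\|V\|_2^2\big|$. This is the first bound on $S$. For the second, one of $\|U\pm V\|_2$ is at least $\|U\|_2$, and both are at least $\eta/z_j$. □

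Apply Lemma 5 along a trajectory, conditionally on the past and with $J$ fixed. The resulting variables $\zeta_t$ are martingale differences with bounded conditional exponential moments. The strong law and Chernoff's bound give

$$\sum_{l<t}\zeta_l=o(t)\ \text{ a.s.},\qquad\mathbb P\Big\{\sum_{l=a}^{a+t-1}\zeta_l\le-\frac t2\log\gamma\Big\}\le e^{-c_\alpha t}, \tag{10}$$

where $c_\alpha>0$ depends only on $\alpha$. In the second statement, $J$ may be chosen at time $a$.

*Proof of Theorem 1:* By Fubini's theorem, we may draw $w(0)$ uniformly on the sphere. The Gaussian coordinates vanish from $t=1$ on. If only one source is non-Gaussian, the proof is finished, so suppose there are at least two.

**Step 1: the iterates have densities.** Regard (1) as a map into the sphere of the non-Gaussian coordinates. We claim that, for almost every $w$, it is almost surely a submersion at $w$.

Take $w$ with no zero entry, so that $X(w)\ne0$ almost surely. We need the non-Gaussian rows of the matrix $[X(w),\,DX(w)|_{w^\perp}]$ to be independent. This matrix is Gaussian. Its support is the real span of the matrices obtained from the functions $\cos uy$ and $\sin uy$, $0<u<b$. A minor that vanishes with positive probability vanishes on this span, and hence on its complexification. It is therefore enough to obtain full rank from one function $e^{iuy}$.

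By (4), the columns for this function span the same space as the vectors

$$(h_j(uw_j))_j\qquad\text{and}\qquad(h_j'(uw_j)\delta_j)_j,\quad w^T\delta=0.$$

For small $u$, Lemma 2 gives $h_j'(uw_j)\ne0$ for all non-Gaussian sources. If some source is Gaussian, the relevant $\delta_j$ are unconstrained and the rank is full. Otherwise the rank is full unless

$$\sum_jq_j(uw_j)=0,\qquad q_j(v)\triangleq vh_j(v)/h_j'(v).$$

Suppose that, for a set of directions $w$ of positive measure, this equation holds for all small $u>0$. The cone over that set has positive volume. By Fubini's theorem, it contains two points that differ only in their first entries $a\neq a'$, with $aa'>0$. Then $q_1(ua)=q_1(ua')$ for all small $u$.

Thus $q_1$ is multiplicatively periodic on one side of zero. Being continuous and nonzero, it is bounded away from zero there. It follows that $h_1'/h_1=v/q_1$ is bounded, which contradicts $h_1(v)\to0$. The claim is proved.

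A map that is a $C^1$ submersion near almost every point preserves absolute continuity. By Fubini's theorem and induction, every $w(t)$ with $t\ge1$ has a density on the sphere of the non-Gaussian coordinates. We now discard the Gaussian sources.

**Step 2: each coordinate survives or dies quickly.** Call a sequence *negligible* if it is $O(\exp(-c(1+\alpha)^t))$ for some $c>0$.

Given the past, each $X_k(w(t))/\sigma_k(w(t))$ is standard Gaussian. By the Borel–Cantelli lemma, its modulus lies in $[t^{-2},t]$ for all large $t$. With (6), this gives, for all large $t$,

$$|w_k(t+1)|\le Kt^3|w_k(t)|^{1+\alpha}\le t^4|w_k(t)|^{1+\alpha}.$$

Put $\ell_t=4\sum_{l\ge t}(1+\alpha)^{t-l-1}\log l=O(\log t)$. The sequence $f_t=-\log|w_k(t)|-\ell_t$ then satisfies $f_{t+1}\ge(1+\alpha)f_t$. So either $w_k(t)$ is negligible, or $|w_k(t)|\ge e^{-\ell_t}$ for all large $t$. In the second case we say that $k$ survives.

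At least one index survives, and the theorem holds if exactly one does. Fix $J$ with $|J|\ge2$. It remains to show that $J$ is the set of survivors with probability zero.

**Step 3: several survivors must approach a reference point.** On this event, $D_t\triangleq D_J(w(t))$ is $O(\log t)$. Also, for some $c>0$ and all large $t$,

$$(10K_1/\alpha)\,m_J(w(t))\le\delta_t\triangleq\exp(-c(1+\alpha)^t).$$

If $t$ is large and $D_t\ge\delta_t$, Lemma 4a gives $D_J(\sigma(w(t)))\ge\gamma D_t$. By Lemma 5 with $\eta=0$ and the convexity of $\sinh$,

$$\sinh D_{t+1}\ge\gamma e^{\zeta_t}\sinh D_t.$$

Since $\zeta_t=o(t)$ and $\delta_{t+1}/\delta_t$ is negligible, it follows that $D_{t+1}\ge\delta_{t+1}$. The inequality then applies at all later times. By (10), $D_t$ grows at least linearly, which is a contradiction.

Hence $D_t$ is negligible. So is the distance from $w(t)$ to the finite set $\mathcal Z$ of vectors obtained from $z^J$ by changing signs.

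**Step 4: such a fast approach has probability zero.** Write $F=X/\|X\|$, and let $F_t$ be this map at step $t$. For $z\in\mathcal Z$, let $T_z$ be the space of vectors supported on $J$ and orthogonal to $z$. Call $z$ *rigid* if the random variables $X_k(z)$, $k\in J$, are all proportional.

If $z$ is not rigid, some ratio $X_i(z)/X_j(z)$ has a Cauchy density. Hence $\mathbb P\{\operatorname{dist}(F(z),\mathcal Z)\le x\}=O(x)$.

If $z$ is rigid, then $X(z)=\xi\|\sigma(z)\|z'$ for a standard Gaussian $\xi$ and a fixed $z'\in\mathcal Z$. The rows of $DX(z)$ outside $J$ vanish, because $h_k(0)=h_k'(0)=0$. So $DF(z)$ takes its values in $T_{z'}$. Its restriction to $T_z$ is $R/\|X(z)\|$, where

$$R=(I-z'z'^T)DX(z)|_{T_z}$$

is a square Gaussian matrix. Differentiating $\sigma_k^2=\mathbb EX_k^2$ gives $\mathbb E\{\xi\,DX_k(z)\}=\operatorname{sign}(z_k')D\sigma_k(z)$ for $k\in J$. Up to signs of coordinates and a positive factor, $\mathbb E\{\xi R\}$ is therefore the derivative of $\sigma/\|\sigma\|$ along $T_z$. This derivative is injective, by Lemma 4a with $m_J=0$.

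The matrix $\mathbb E\{\xi R\}$ belongs to the support of $R$, which is a linear space. Hence $\det R$ is a nonzero polynomial in independent Gaussian variables. Such a polynomial, of degree at most $n$, satisfies $\mathbb P\{|\det R|\le x\}=O(x^{1/n})$ [14].

By these bounds, Lemma 1 and the Borel–Cantelli lemma, there is a constant $C\ge1$ such that almost surely, for all large $t$:

1. at step $t$, $G\le t$ and $\|X(z)\|\ge t^{-2}$ for all $z\in\mathcal Z$;
2. $\operatorname{dist}(F_t(z),\mathcal Z)\ge t^{-2}$ if $z$ is not rigid;
3. $\|DF_t(z)e\|\ge t^{-C}\|e\|$ if $z$ is rigid and $e\in T_z$.

Fix a rational $c>0$, with $\delta_t$ as above, and a sufficiently large $t_0$. Condition on a sequence $(g_t)_{t\ge t_0}$ for which properties 1–3 hold at all $t\ge t_0$. Call a unit vector *bad* if the trajectory that leaves it at time $t_0$ stays within $\delta_t$ of $\mathcal Z$ for all $t\ge t_0$. We show, by the usual cone argument of stable manifold theory, that the bad set has measure zero.

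Take two bad points that are near the same element of $\mathcal Z$ and agree outside $J$. By property 1 and Lemma 1, $DF_t$ and its Hölder constant are polynomially bounded in $t$ within distance $\delta_t$ of $\mathcal Z$. So the two trajectories follow the same sequence $z(t)\in\mathcal Z$. By property 2, each $z(t)$ is rigid, and $F_t(z(t))=z(t+1)$.

Let $e(t)$ be the difference of the trajectories. Then

$$\|e(t+1)-DF_t(z(t))e(t)\|\le\rho_t\|e(t)\|,$$

where $\rho_t$ is a fixed power of $t$ times $\delta_t^{\alpha/4}$, and so is negligible. Let $a_t$ and $a_t'$ be the norms of the components of $e(t)$ in $T_{z(t)}$ and orthogonal to it. After enlarging $C$,

$$a_{t+1}\ge t^{-C}a_t-t^Ca_t',\qquad a_{t+1}'\le\rho_t(a_t+a_t').$$

Consequently, the condition $a_t'\le t^{-3C}a_t$ implies both $a_{t+1}\ge\frac12t^{-C}a_t$ and the same condition at time $t+1$.

The condition holds at $t_0$. Indeed, $e(t_0)$ is supported on $J$ and is orthogonal to the midpoint of the two unit vectors, so $a_{t_0}'\le\delta_{t_0}\|e(t_0)\|$. We conclude that $a_t\ge a_{t_0}e^{-O(t\log t)}$. Since $a_t\le2\delta_t$, this forces $e(t_0)=0$.

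Thus, when the coordinates outside $J$ are fixed, there are only finitely many bad points. As $|J|\ge2$, the bad set has measure zero. The vector $w(t_0)$ has a density and is independent of $(g_t)_{t\ge t_0}$, so it is almost surely not bad. A countable union over $c$, $t_0$ and $J$ completes the proof. □

**Remark 1.** Theorem 1 includes binary, asymmetric and multimodal sources. It also includes sources whose moments agree with the Gaussian ones up to an arbitrarily high order. The algorithm does not need to know that order.

## 5. SPEED, SAMPLES AND BANDWIDTH

### 5.1 Separation from finitely many samples

Let $\hat X$ be $X$ with its expectations replaced by averages over $N$ new independent samples. Consider the iteration

$$w\leftarrow\frac{\hat X(w)+\eta Z}{\|\hat X(w)+\eta Z\|}, \tag{11}$$

where $g$ and the standard Gaussian vector $Z$ are redrawn at each step.

**Theorem 2** *Let the $n$ sources be as in Section 2, all non-Gaussian, with at most $r\le n$ distinct laws. There are constants $C_1,C_2,C_3$, depending only on $\alpha$, with the following property. For $0<\varepsilon<1/2$, let*

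$$\tau=\Big(\frac{\varepsilon}{nK}\Big)^{C_1},\quad\eta=\nu\tau^{3/2},\quad T=r\lceil C_2\log(1/\tau)\rceil,\quad N\ge\Big(\frac{nKM}{\varepsilon}\Big)^{C_3}.$$

*Whiten with the second-moment matrix of $N$ samples. Make $n$ runs of $T$ steps of (11), starting each at any unit vector orthogonal to the results of the previous runs. Then, with probability at least $1-\varepsilon$, every run gives an output $v^Ts$ with $v$ within $\varepsilon$ of some $\pm e_j$, and the $n$ indices $j$ are distinct.*

*Proof:* We choose $C_2$, $C_1$ and $C_3$ in this order. Each comparison below between powers of $\tau$ and powers of $n,K,\varepsilon$ holds once $C_1$ is large.

*Exact expectations.* First suppose that the whitening is exact and $\hat X=X$. Consider one run, with the notation of Lemma 5, and put $L=\tau^{-\alpha/8}$. Except with probability $2nT/L$, all the ratios $|Y_k|/\tilde\sigma_k$ in the run lie in $[1/L,L]$. On this event,

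$$|w_k(t+1)|\le L^2\tilde\sigma_k/\nu\le L^2\big(K|w_k(t)|^{1+\alpha}+\tau^{3/2}\big). \tag{12}$$

In particular,

$$|w_k(t)|\le2\sqrt n\,\tau\quad\Longrightarrow\quad|w_k(t+1)|\le\tau. \tag{13}$$

The nonempty sets $J_t=\{k:|w_k(t)|>\tau\}$ therefore form a non-increasing sequence.

Suppose that $J\subseteq J_{t+1}$, that $|J|\ge2$, and that $J$ is either a twin pair or equal to $J_t$. Let $D=D_J(w(t))$ and $\theta=\eta/\tilde\sigma_j$, with $j$ as in Lemma 5. From $\tilde\sigma_j\le2\Lambda$ and (12),

$$\tau^{3/2}/(2K)\le\theta\le L^2\tau^{1/2}\le\tau^{1/4}.$$

We claim that

$$S\ge\max\{\gamma\sinh D,\ \tau^2\}. \tag{14}$$

Lemma 5 gives $S\ge\theta/2\ge\tau^2$. This proves (14) when $\sinh D\le\theta/4$. Otherwise $D\ge\theta/5$. Since $\sigma_j/\tilde\sigma_j=\sqrt{1-\theta^2}$, Lemma 4 gives

$$\log\frac{\tilde\sigma_iz_j}{\tilde\sigma_jz_i}\ge\beta D-K_1n\tau^2-\theta^2\ge\beta D-\frac{\alpha\theta}{50}\ge\gamma D,$$

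and (14) follows from Lemma 5.

Put $T_0=\lceil C_2\log(1/\tau)\rceil$. If these assumptions on $J$ hold at all times $a,\dots,a+T_0-1$, then

$$\log\sinh D_J(w(a+T_0))\ge-2\log(1/\tau)+(T_0-1)\log\gamma+\sum_{l=a}^{a+T_0-1}\zeta_l.$$

By (8) and $J\subseteq J_{a+T_0}$, the left side is at most $\log(K^{1/\alpha}/\tau)\le2\log(1/\tau)$. For large $C_2$, (10) shows that this happens with probability at most $\tau$.

Apply this with $a=0$ to every twin pair. Outside the exceptional events, $|J_{T_0}|\le r$. Then apply it with $J=J_a$ at $a=T_0,2T_0,\dots$. Each block removes an index until only one is left. Thus $J_T=\{j\}$, and $w(T)$ is within $2\sqrt n\,\tau$ of $\pm e_j$. The probability of failure is at most

$$2nT/L+(n^2+n)\tau\le\varepsilon/(2n).$$

A unit vector orthogonal to $w(T)$ has its $j$-th entry bounded by $2\sqrt n\,\tau$. By (13), a later successful run cannot return the same $j$. So all sources are found with probability at least $1-\varepsilon/2$.

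*Estimated expectations.* Put $q=(2+\alpha)/(2+3\alpha/4)\in(1,2)$ and $c=1-1/q$. We use the inequality of [15]: the average of $N$ independent copies of a centered scalar $W$ has $q$-th absolute moment at most $2N^{1-q}E|W|^q$. Below, $\Pi$ denotes bounds that are polynomial in $n$ and $M$, with coefficients depending on $\alpha$.

Let $\hat\Sigma$ be the second-moment matrix of $s$ in the whitening batch. Up to an orthogonal matrix, the whitened observation is $\hat\Sigma^{-1/2}s$. Applied entrywise, the inequality gives $E\|\hat\Sigma-I\|\le\Pi N^{-c}$. Hence $\|\hat\Sigma^{-1/2}-I\|\le N^{-c/2}$, except with probability $\Pi N^{-c/2}$. Condition on such a batch.

The integrand $\Phi(x)=xg(w^Tx)-g'(w^Tx)w$ satisfies

$$\|\Phi(x)\|\le2G(1+\|x\|)^{2+3\alpha/4},\qquad\|D\Phi(x)\|\le3G(1+\|x\|)^{1+3\alpha/4}.$$

The first bound and [15] control the sampling error. The second controls the whitening error. Together they show that $\|\hat X(w)-X(w)\|$ has mean at most $\Pi N^{-c/2}$, uniformly in $w$.

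Two Gaussian laws with covariance $\eta^2I$ and means $\hat X$ and $X$ are within $\|\hat X-X\|/\eta$ in total variation. So the $nT$ steps can be coupled with exact steps and coincide with them, except with probability $nT\Pi N^{-c/2}/\eta$. For large $C_3$, the two new failure probabilities add up to at most $\varepsilon/2$. Finally, $v=\hat\Sigma^{-1/2}w(T)$ is within $2\sqrt n\,\tau+N^{-c/2}\le\varepsilon$ of $\pm e_j$. □

**Remark 2.** Every unit vector has an entry of modulus at least $n^{-1/2}$. If the source laws belong to a fixed finite family of non-Gaussian laws, (5) and Lemma 2 therefore allow $\nu=cn^{-d-1/2}$, with $c$ and $d$ depending only on the family and on $\alpha$. Then $T=O(\log(n/\varepsilon))$, and a number of samples polynomial in $n/\varepsilon$ suffices. This includes $n$ identically distributed sources.

### 5.2 The bandwidth cannot be made large

**Theorem 3** *For every $\alpha\in(0,1]$, there are a number $b_0$ and a symmetric non-Gaussian law, with a smooth density and all moments finite, having the following property. Take two sources with this law, and use any bandwidth $b\ge b_0$ in (2). Then the probability that algorithm (1) converges, up to sign, to the mixture $(1,1)^T/\sqrt2$ tends to one as $w(0)$ approaches that mixture.*

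*Proof:* For a large $\omega$, consider the density proportional to $e^{-x^2/2}(1+\cos\omega x)$. With $a=e^{-\omega^2/2}$, its characteristic function and variance are

$$\chi(t)=e^{-t^2/2}f(t),\qquad f(t)=\frac{1+a\cosh\omega t}{1+a},\qquad\lambda^2=1-\frac{a\omega^2}{1+a}.$$

Rescale it to unit variance, so that $\phi(v)=\chi(t)$ with $t=v/\lambda$. Since $\phi>0$, formulas (4) and (7) hold for every $b$. We have

$$h(v)=\frac{(\log f)'(t)}{\lambda}+(1-\lambda^{-2})v,\qquad\chi^2(\log f)''=\frac{a\omega^2e^{-t^2}(\cosh\omega t+a)}{(1+a)^2}.$$

Because $e^{-t^2}\cosh\omega t\le e^{\omega^2/4}$, it follows that $|\phi^2h'|\le\epsilon_\omega\triangleq C\omega^2e^{-\omega^2/4}$. The third absolute moments are bounded uniformly in $\omega$. So (3), with exponent 1, improves this to $|\phi^2h'|\le\min(Cv,\epsilon_\omega)$ for $v>0$. The numerator in (7) is thus $O(\epsilon_\omega^{2-\alpha})$, uniformly in $b$.

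For $t\in[\omega,\omega+1]$, we have $\chi\ge e^{-1/2}/4$ and $h\ge\omega/2$. If $b\ge b_0\triangleq2\omega$, the denominator in (7) is therefore at least $c\,\omega^{-1-\alpha}$. Fix $\omega$ so large that (7) is negative for all such $b$. For a given $b$, call its value $-3\kappa$.

Use the notation of the Example, and let $H_t$ be the value of $G/\min(|U|,|V|)$ at step $t$. By Lemma 1, there is $c>0$ such that

$$|p_{t+1}|\le e^{\kappa}|U_t/V_t|\,|p_t|\qquad\text{whenever }\ (1+H_t)|p_t|^{\alpha/4}\le c.$$

Almost surely, $1+H_t=e^{o(t)}$, because $\log(1+H_t)$ is integrable. By the strong law, $\prod_{l<t}e^\kappa|U_l/V_l|=O(e^{-\kappa t})$. By induction, there is almost surely a radius $\rho>0$ such that $|p_0|\le\rho$ implies $p_t\to0$. Since $\mathbb P\{\rho\ge|p_0|\}\to1$ as $p_0\to0$, the theorem follows. □

## 6. CONCLUSION

The principle of [1], that a poor score estimate can prevent false solutions, extends to any number of non-Gaussian sources with moments of order $2+\alpha$. A suitable estimate is a low-pass Gaussian function, independent of the data and redrawn at each step. With it, the one-unit fixed-point iteration converges globally, and a perturbed version separates all sources from finitely many samples. Theorem 3 shows that the coarseness of the function is an essential part of the result.

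These theorems concern one output at a time and the Newton step size. They say nothing about the least-squares cubic estimator of [1], or about updating all outputs symmetrically. We also do not claim the statistical efficiency of exact MI minimization, and the exponents in Theorem 2 have not been optimized. It remains open whether a logarithmic number of steps suffices when all $n$ source laws are different.
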